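# The Sign-Dependent Ornstein–Uhlenbeck Network: A Sharp Worst-Case Threshold for Boltzmann Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of sign-dependent Ornstein–Uhlenbeck neurons have been proposed as Boltzmann samplers. We ask how strong their symmetric couplings may be. Let $\gamma$ bound the ratio of a neuron's input to its self-interaction, and let the noise parameter $\epsilon$ tend to zero. For a fixed number of neurons and $0<\gamma<\sqrt2-1$, every stationary probability agrees with its Boltzmann value up to a relative error $\exp\{-[1-\frac12(1+\gamma)^2-o(1)]/\epsilon\}$. Two neurons attain this exponent. For every $\gamma>\sqrt2-1$, a network is constructed whose unique ground state has exponentially small stationary probability. The results assume an instantaneous self-interaction and no refractory mechanism. They hold for arbitrary nonnegative, normalized synaptic kernels of bounded duration.

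## I. Introduction

Neuromorphic samplers represent binary variables by continuous, noisy membrane potentials. Abstract spiking neurons can sample a Boltzmann distribution exactly [1], and leaky integrate-and-fire neurons do so approximately [2]. Noise-driven Boltzmann sampling has also been observed in analog Ising machines [3]. A quantitative use of such systems requires control of the distribution of the whole network.

To obtain a controllable error, Kades and Pawlowski [4] introduced the *sign-dependent Ornstein–Uhlenbeck process* ($\mathrm{OU}^2$),

$$
du_i=\Big[\frac{2z_i-1}{\sqrt\epsilon}+\frac{\sqrt\epsilon}{2}\Big(\sum_{j\ne i}W_{ij}z_j+b_i\Big)-u_i\Big]dt+\sqrt2\,dB_i,\qquad z_i=\Theta(u_i). \tag{1}
$$

The weights are symmetric and the $B_i$ are independent Brownian motions. The first term is a self-interaction which makes each neuron bistable. For one neuron with constant input, they showed that the activation function becomes logistic as $\epsilon\to0$. Networks were studied numerically. Once a weight is nonzero, the drift in (1) is not a gradient, so the one-neuron calculation does not determine the joint distribution.

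The present work asks how large the input may be compared with the self-interaction. We call the ratio

$$
\frac\epsilon2\,\max_{i,z}\Big|\sum_{j\ne i}W_{ij}z_j+b_i\Big| \tag{2}
$$

the *load*. At fixed weights it vanishes with $\epsilon$. At fixed load the weights grow like $1/\epsilon$, which describes a fixed circuit whose noise is turned down.

One might expect any positive load to distort the Boltzmann weights. One might also expect nothing to go wrong below load $1$, since all $2^N$ states remain stable. We show that the critical load is

$$
\gamma_c=\sqrt2-1 .
$$

Below it, every fixed network is asymptotically exact, including the prefactors of exponentially rare states. Above it, some networks avoid their ground state. The cause is that two neurons can cross their thresholds together.

The closest rigorous work known to us relates weakly coupled bistable diffusions to Ising dynamics in a gradient system, where the stationary density is explicit [5]. Changes between sequential and nearly simultaneous escapes are studied in [6]. Coupling through signs is used in Ising solvers to suppress analog errors [7]. Recent studies show that delays can strongly distort the Boltzmann distribution of spin networks [8, 9]. We know of no earlier error bound for the interacting process (1). Our bounds allow delays that are short compared with the time between flips. They therefore also answer, for a class of linear synaptic filters, the question in [4] whether accuracy survives a change of the interaction kernel.

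Section II defines the model and states the results. Section III compares single and collective flips. Convergence is proved in Section IV. Section V contains the examples that show sharpness and a comparison with the discrete Langevin machine. Section VI concludes. The probabilistic estimates are derived in the appendices.

## II. Sign-Dependent Ornstein–Uhlenbeck Network

### A. Dynamics

Put $v_i=\sqrt\epsilon\,u_i$, $s_i=2z_i-1$, $J_{ij}=\epsilon W_{ij}/4$, $J_{ii}=0$ and $h_i=\frac\epsilon2(b_i+\frac12\sum_{j\neq i}W_{ij})$. We consider

$$
dv_i=[s_i+X_i-v_i]\,dt+\sqrt{2\epsilon}\,dB_i,\qquad
X_i(t)=h_i+\sum_jJ_{ij}\int s_j(t-r)\,\kappa_{ij}(dr), \tag{3}
$$

with $s_i=\operatorname{sgn}v_i$ and $i=1,\dots,N$. Each kernel $\kappa_{ij}$ is a probability measure on $[0,1/\epsilon]$. The kernels may depend on $\epsilon$, and $\kappa_{ij}$ need not equal $\kappa_{ji}$. A unit mass at zero gives (1).

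The target distribution is

$$
\pi(s)=Z^{-1}e^{-H(s)/\epsilon},\qquad H(s)=-\sum_{i<j}J_{ij}s_is_j-\sum_ih_is_i .
$$

This is the Boltzmann distribution with weights $W_{ij}$ and biases $b_i$. Write

$$
x_i(s)=h_i+\sum_jJ_{ij}s_j,\qquad y_i(s)=s_ix_i(s).
$$

The load (2) equals $\max_{i,s}|x_i(s)|$. If $s^i$ denotes $s$ with neuron $i$ flipped, then $H(s^i)-H(s)=2y_i(s)$.

Let $\mu$ be the law of $s(0)$ in any stationary weak solution of (3). Such solutions exist (Appendix B). We measure the error by

$$
D=1-\frac{\min_s\mu(s)/\pi(s)}{\max_s\mu(s)/\pi(s)} .
$$

Thus $1-D\le\mu(s)/\pi(s)\le(1-D)^{-1}$ for every state, and the total variation distance is at most $D$.

### B. The critical load

Define

$$
c(y)=\tfrac12(1+y)^2,\qquad \delta(\gamma)=1-c(\gamma)=\tfrac12-\gamma-\tfrac12\gamma^2 .
$$

The function $\delta$ changes sign at $\gamma_c$. The following statements hold for every choice of the kernels in (3).

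**Theorem 1.** *There are absolute constants $C,\epsilon_0>0$ with the following property. If a network of $N$ neurons has load at most $\gamma<\gamma_c$ and $\epsilon\le\epsilon_0$, then*

$$
D\le2^N\epsilon^{-C}e^{-\delta(\gamma)/\epsilon}. \tag{4}
$$

For fixed $N$, $W$ and $b$, the load is $O(\epsilon)$. The error of (1) is then at most $e^{-1/(2\epsilon)}$ times a power of $1/\epsilon$.

**Theorem 2.** *Fix $0<\gamma<\gamma_c$. The two-neuron network with $J_{12}=h_1=h_2=-\gamma/2$ has load $\gamma$ and satisfies*

$$
\lim_{\epsilon\to0}\epsilon\log D=-\delta(\gamma).
$$

**Theorem 3.** *For every $\gamma>\gamma_c$ there is a Hamiltonian $H$, independent of $\epsilon$, with load at most $\gamma$ and a unique ground state $s^-$, such that*

$$
\limsup_{\epsilon\to0}\epsilon\log\mu(s^-)<0 .
$$

*In particular, the total variation distance between $\mu$ and $\pi$ tends to $1$.*

## III. Single Versus Collective Flips

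In the proofs of these theorems, the load is at most $\gamma\le0.44$ and $\epsilon$ is small. We assume $N\le1/\epsilon$, since (4) is trivial otherwise. The letter $C$ denotes absolute constants, and $\tilde O(X)$ denotes a term of modulus at most $\epsilon^{-C}X$. Put

$$
T=\epsilon^{-3},\qquad \rho=e^{-c(-\gamma)/\epsilon}=e^{-[\delta(\gamma)+\gamma^2]/\epsilon}\le e^{-0.15/\epsilon}. \tag{5}
$$

A term is *negligible* if it is at most $\exp(-\epsilon^{-3}/C)$. We have $\min\pi\ge\exp(-2\epsilon^{-2})$. Negligible terms therefore stay below all errors in Sections IV and V, even after summation over states and ordered lists of neurons. They are omitted from the formulas.

### A. Quiet blocks and bursts

A neuron *touches* when its potential is zero. A block $[nT,(n+1)T]$ is *quiet* if no neuron touches in it. A maximal run of non-quiet blocks is a *burst*. It is *collective* if at least two neurons touch during it.

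Let $Q_s$ be the event that $[-T,0]$ is quiet with state $s$, and put $q(s)=P(Q_s)$. Let $F(s,s')$ be the probability that $Q_s$ occurs and the next quiet block has state $s'$. Along the sequence of quiet blocks, entries into a set $U$ of states alternate with exits from it. Stationarity gives

$$
\sum_{s\in U,\,s'\notin U}F(s,s')=\sum_{s\in U,\,s'\notin U}F(s',s). \tag{6}
$$

Let $F_1(s,i)$ be the part of $F(s,s^i)$ due to bursts in which only neuron $i$ touches.

Suppose that, starting from $s$, the neurons of a set $A$ make their first touches in an order $\prec$, with ties broken by index. Until $j\in A$ touches, only its predecessors can have changed its input. The quantity $s_jX_j$ is therefore at least

$$
\underline y_j=y_j(s)-2\sum_{l\prec j}\max(J_{jl}s_js_l,0). \tag{7}
$$

This is the value of $y_j$ at a state that agrees with $s$ outside $A$.

**Proposition 1.** *The following hold up to negligible terms.*

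*(i) A given block is non-quiet with probability $\tilde O(\rho)$. The probability that a given interval of length $\epsilon^{-6}$ contains no quiet block is negligible.*

*(ii) There is an even function $\omega$, depending on $\epsilon$, with $\epsilon^C\le\omega\le\epsilon^{-C}$ and*

$$
F_1(s,i)=q(s)\,\omega(y_i(s))\,e^{-c(y_i(s))/\epsilon}\,[1+\tilde O(\rho)].
$$

*(iii) Let $A$ be an ordered set of neurons. The probability that $Q_s$ occurs and that these are the next neurons to touch, in this order and before time $\epsilon^{-6}$, is at most*

$$
q(s)\prod_{j\in A}\epsilon^{-C}e^{-c(\underline y_j)/\epsilon}.
$$

*(iv) For $i\ne j$,*

$$
F\big(s,(s^i)^j\big)\ge\epsilon^Cq(s)\,e^{-[c(y_i(s))+c(y_j(s))]/\epsilon}.
$$

The proof is given in Appendix B.

### B. Height of a collective flip

Assign to the edge $\{s,s^i\}$ of the hypercube the *height*

$$
V(s,i)=H(s)+c(y_i(s))=\frac{H(s)+H(s^i)}2+\frac{1+y_i(s)^2}{2}. \tag{8}
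$$

It is the same from both ends. By (ii), single flips therefore obey detailed balance up to a relative error $\tilde O(\rho)$.

To a burst from $s$ with ordered set $A$, assign the height $H(s)+\sum_{j\in A}c(\underline y_j)$. The burst stays in the subcube $\Sigma$ of states that agree with $s$ outside $A$. The next lemma compares its height with that of *every* edge of this subcube.

**Lemma 1.** *Let $k=|A|$, and let $\gamma_A\le\gamma$ be the maximum of $|x_j|$ over $j\in A$ and over $\Sigma$. For all $\sigma\in\Sigma$ and $i\in A$,*

$$
M:=H(s)+\sum_{j\in A}c(\underline y_j)-V(\sigma,i)\ \ge\ (k-1)\big(\tfrac12-\gamma_A\big)+\tfrac12\big[\underline y_i^2-y_i(\sigma)^2\big]. \tag{9}
$$

*For $k=1$ one has $M=0$, and for $k\ge2$,*

$$
M\ge\delta(\gamma_A)+0.06\,(k-2). \tag{10}
$$

*Proof.* Relabel signs so that $s_j=1$ on $A$. On $\Sigma$, write

$$
H(\sigma)=\bar H-\sum_j\beta_j\sigma_j-\sum_{j<l}J_{jl}\sigma_j\sigma_l ,
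$$

with all indices in $A$. Then $|\beta_j|+\sum_l|J_{jl}|\le\gamma_A$ for each $j$.

Each pair contributes to the correction in (7) for exactly one of its two members. Hence

$$
H(s)+\sum_j\underline y_j=\bar H+\sum_{j<l}\big[J_{jl}-2\max(J_{jl},0)\big]=\bar H-\sum_{j<l}|J_{jl}| .
$$

Averaging $H$ over $\sigma_i$ removes all terms containing $i$, so

$$
\frac{H(\sigma)+H(\sigma^i)}2\le\bar H+\sum_{j\ne i}|\beta_j|+\sum_{\substack{j<l\\ j,l\ne i}}|J_{jl}| .
$$

Using $c(y)=\frac12+y+\frac12y^2$ and (8), we obtain

$$
M\ge\frac{k-1}2-\sum_{j\ne i}\Big(|\beta_j|+\sum_l|J_{jl}|\Big)+\frac12\sum_j\underline y_j^2-\frac12y_i(\sigma)^2 .
$$

This implies (9). The bound (10) follows from $|y_i(\sigma)|\le\gamma_A\le0.44$. The case $k=1$ is (8). ∎

## IV. Convergence to the Boltzmann Distribution

We prove Theorem 1. Put $\delta=\delta(\gamma)>0$, $f=q/\pi$ and $\bar f=\max f$. By (i), $\bar f\ge\sum_sq(s)\ge\frac12$. For an edge $e=\{s,s^i\}$, put

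$$
g_e=Z^{-1}e^{-V(s,i)/\epsilon},\qquad\omega_e=\omega(y_i(s)).
$$

Let $\partial U$ be the set of edges with exactly one end in $U$. If a collective burst enters or leaves $U$, its subcube contains an edge of $\partial U$. Charge the burst to one such edge. For a given edge and size $k$, there are at most $(2N)^k$ choices of ordered set and initial state. By (i), (iii) and (10), the flux charged to $e$ is at most

$$
\bar fg_e\sum_{k\ge2}(2N\epsilon^{-C})^ke^{-[\delta+0.06(k-2)]/\epsilon}=\tilde O\big(\bar fg_ee^{-\delta/\epsilon}\big).
$$

Insert this bound and (ii) into (6). Since $\rho\le e^{-\delta/\epsilon}$,

$$
\sum_{\substack{e=\{s,s'\}\in\partial U\\ s\in U}}\omega_eg_e\,[f(s)-f(s')]=\tilde O\big(\bar fe^{-\delta/\epsilon}\big)\sum_{e\in\partial U}g_e . \tag{11}
$$

Order the values of $f$. For two consecutive values with difference $\Delta$, let $U$ consist of the states at or above the larger one. Every bracket in (11) is then at least $\Delta$, so $\Delta=\tilde O(\bar fe^{-\delta/\epsilon})$. There are fewer than $2^N$ such gaps. Therefore

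$$
\bar f-\min f\le2^N\epsilon^{-C}e^{-\delta/\epsilon}\bar f . \tag{12}
$$

This step is a version, for cuts, of the entrywise perturbation bounds for Markov chains [10].

It remains to pass from $q$ to $\mu$. Suppose that $s(0)=\sigma$ and that $[-T,0]$ is not quiet. Outside a negligible event, the last quiet block ended within time $\epsilon^{-6}$. Let $s$ be its state, and let $A\ne\emptyset$ be the ordered set of neurons that have touched since. The corresponding subcube contains $\sigma$. For any $i\in A$, Lemma 1 gives

$$
\pi(s)\prod_{j\in A}e^{-c(\underline y_j)/\epsilon}\le\pi(\sigma)\,\rho\,e^{-M/\epsilon},\qquad M\ge0.06\max(k-2,0).
$$

Sum (iii) over the position of that block, over $s$ and over $A$. This yields

$$
0\le\frac{\mu(\sigma)}{\pi(\sigma)}-f(\sigma)\le\epsilon^{-C}\rho\,\bar f . \tag{13}
$$

Equations (12) and (13) imply (4). ∎

## V. Applications

### A. Two neurons with mutual inhibition

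The network of Theorem 2 has $b_1=b_2=0$ and $W_{12}=-2\gamma/\epsilon$. Its states $--$, $+-$ and $-+$ have equal energy, and $++$ lies $2\gamma$ above them. Activating the second neuron against the inhibition of the first costs $c(\gamma)$. Activating both together avoids the inhibition and costs $2c(0)=1$. The difference of these costs is $\delta(\gamma)$.

*Proof of Theorem 2.* Take $U=\{++\}$. Its two edges have the same $\omega$ and the same

$$
g=\pi(++)\,e^{-c(-\gamma)/\epsilon}=\pi(--)\,e^{-c(\gamma)/\epsilon}.
$$

In a collective burst from $++$, the second neuron contributes a factor $\tilde O(\rho)$ in (iii). The outflow is therefore at most

$$
2\omega g\,f(++)+\epsilon^{-C}\rho\bar fg .
$$

By (ii) and (iv), the inflow is at least

$$
2\omega g\min f-\epsilon^{-C}\rho\bar fg+\epsilon^Ce^{-\delta/\epsilon}g\min f .
$$

For small $\epsilon$, (12) gives $\min f\ge\bar f/2$. By (5), $\rho$ is exponentially smaller than $e^{-\delta/\epsilon}$. The balance equation (6) thus gives

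$$
f(++)-\min f\ge\epsilon^Ce^{-\delta/\epsilon}\bar f .
$$

With (13), we obtain $D\ge\epsilon^Ce^{-\delta/\epsilon}$ for all sufficiently small $\epsilon$. Theorem 1 gives the matching upper bound. ∎

### B. Loss of the ground state

Above $\gamma_c$, collective flips overpopulate the excited state of such a pair. This alone affects only a rare state. To prove Theorem 3, we couple the pair to a ferromagnetic cluster which can climb its energy barrier before the pair decays. The excess is then carried over the barrier, in one direction only.

**The network.** We may assume $\gamma\le0.44$. Put $a=\gamma_c/2$. Choose $n\ge4$ and $0<\eta\le a/n$ such that $\Gamma=2a+2\eta$ satisfies $\Gamma(1+1/n)\le\gamma$. Put

$$
d=\sqrt2\,\eta-\tfrac12\eta^2>0 .
$$

The network consists of a pair $p,p'$ and a cluster $1,\dots,2n+1$. With $z_j=(1+s_j)/2$ and $\nu=\frac1n\sum_{j=1}^nz_j$, define

$$
\begin{aligned}
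H={}&-\frac{\Gamma}{2n}\sum_{1\le j<l\le2n+1}s_js_l+a\big[s_ps_{p'}-(2\nu-1)(s_p+s_{p'})\big]\\
&+\eta(1-\nu)(s_p+s_{p'}+2)+\frac d2\,z_{2n+1}.
\end{aligned} \tag{14}
$$

The square bracket is at least $-1$, and the last two terms are nonnegative. The all-minus state $s^-$ is the only state that minimizes all four terms, so it is the unique ground state. The all-plus state $s^+$ has energy $H(s^-)+d/2$.

The inputs have modulus at most $2a+\eta$ on the pair and at most $\Gamma(1+1/n)$ on the cluster. Hence the load is at most $\gamma$. We use two further properties:

- All couplings except $J_{pp'}$ have modulus at most $\Gamma/(2n)$.
- If $\nu>0$, the inputs of the pair have modulus at most $2a=\gamma_c$.

**Exponents.** We compare fluxes on the exponential scale, in the manner of Freidlin and Wentzell [11]. Given any sequence $\epsilon\to0$, pass to a subsequence along which all limits

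$$
w(s)=-\lim\epsilon\log q(s)\ \ge0
$$

exist. Some $w(s)$ vanishes, and $q(s^i)\ge F_1(s,i)$, so all are finite by (ii). Put $\psi=H-w$.

The *exponent* of a flux is the limit of $-\epsilon$ times its logarithm, along a further subsequence if necessary. By (ii), $F_1(s,i)$ has exponent $V(s,i)-\psi(s)$. By (iii), the total outflow from a state $\sigma$ has exponent at least $w(\sigma)+\min_ic(y_i(\sigma))$. By (6), the same lower bound holds for every flux into $\sigma$ from another state.

**The ascent.** Let $\sigma_l$ be the state in which exactly the pair and the neurons $1,\dots,l$ are active. For $0\le l\le n$, (14) gives

$$
y_j(\sigma_l)=-\Gamma\Big(1-\frac ln\Big)\quad(j\le l),\qquad
y_p(\sigma_l)=y_{p'}(\sigma_l)=-(2a+\eta)\Big(1-\frac ln\Big),
$$

and $y_j(\sigma_l)\ge0$ for $j>l$.

At $s^-$, both neurons of the pair have $y=\eta$. Moreover, $H(\sigma_0)-H(s^-)=4a+4\eta$. Applying (iv) to the flux from $s^-$ to $\sigma_0$ gives

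$$
w(\sigma_0)+c(-2a-\eta)\le w(s^-)+2c(\eta).
$$

Since $1+2a=\sqrt2$, this is equivalent to $\psi(\sigma_0)\ge\psi(s^-)+d$.

For $1\le l\le n$, the cheapest flip out of $\sigma_l$ leads back to $\sigma_{l-1}$. Comparing it with the flux from $\sigma_{l-1}$, and using the symmetry of $V$, gives $\psi(\sigma_l)\ge\psi(\sigma_{l-1})$. Hence

$$
\psi(\sigma_n)\ge\psi(s^-)+d. \tag{15}
$$

**The descent.** We claim that $\psi(s^+)\ge\psi(\sigma_n)$.

Let $\Omega_+$ be the set of states with at least $n+1$ active cluster neurons, and put $R=H(\sigma_n)$. Every state with $n$ or $n+1$ active cluster neurons has energy at least $R$. By (8), all edges of $\partial\Omega_+$ have height at least $R+\frac12$. Each flip along $\sigma_n,\dots,\sigma_{2n+1}=s^+$ has $y\le0$, so the edges of this path have height at most $R+\frac12$.

Suppose that the claim is false. Let

$$
U=\{s\in\Omega_+:\psi(s)\le\psi(s^+)\},
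$$

and let $V_*$ be the least height in $\partial U$. The path enters $U$, so $V_*\le R+\frac12$.

Some edge of $\partial U$ of height $V_*$ has $\psi>\psi(s^+)$ at its outer end. Indeed, if $V_*<R+\frac12$, every minimizing edge has its outer end in $\Omega_+\setminus U$. If $V_*=R+\frac12$, take the edge by which the path first enters $U$. The inflow to $U$ therefore has exponent strictly less than $V_*-\psi(s^+)$.

We show that every burst leaving $U$ has height at least $V_*$. Its subcube contains an edge of $\partial U$, so it suffices to have $M\ge0$ in Lemma 1. This holds in the first three cases below, and the fourth is treated directly.

1. If $k=1$, then $M=0$. If $k\ge3$, then $M\ge\delta(0.44)+0.06>0$.
2. If $k=2$ and $A\ne\{p,p'\}$, then $x_i$ varies by at most $\Gamma/n$ on the subcube. Hence (9) gives $M\ge0.06-\gamma\Gamma/n>0$.
3. If $A=\{p,p'\}$ and $\nu>0$, then $\gamma_A\le\gamma_c$, so $M\ge0$.
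4. If $A=\{p,p'\}$ and $\nu=0$, then exactly $n+1$ cluster neurons are active. The state of the subcube with both $p,p'$ active has energy at least $R+4a$. Lemma 1 at this state bounds the height below by $R+4a+\delta(0.44)>R+\frac12\ge V_*$.

By (i) and (iii), the outflow from $U$ has exponent at least $V_*-\psi(s^+)$. This contradicts (6) and proves the claim.

With (15) and $H(s^+)=H(s^-)+d/2$, the claim gives $w(s^-)\ge w(s^+)+d/2\ge d/2$. Finally, $\mu(s^-)\le q(s^-)+\tilde O(\rho)$ by (i), and $d/2<0.15$. Since the sequence was arbitrary,

$$
\limsup_{\epsilon\to0}\epsilon\log\mu(s^-)\le-d/2 .
$$

This proves Theorem 3. ∎

### C. Ornstein–Uhlenbeck network versus Langevin machine

The discrete Langevin machine $\mathrm{LM}^2$ of [4] picks a neuron at random and flips it with probability

$$
P_\epsilon(y)=\Phi\Big(-\frac{1+y/\lambda_\epsilon}{\sqrt\epsilon}\Big),\qquad
\lambda_\epsilon=\frac{\sqrt\epsilon\,\Phi'(-1/\sqrt\epsilon)}{\Phi(-1/\sqrt\epsilon)}=1+\epsilon+O(\epsilon^2).
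$$

Here $y=y_i(s)$ and $\Phi$ is the normal distribution function. For fixed $|y|<1$, the Gaussian tail expansion gives

$$
P_\epsilon(y)\sim\sqrt{\frac{\epsilon}{2\pi}}\;\frac{e^{y(1+y)}}{1+y}\;e^{-c(y)/\epsilon}. \tag{16}
$$

The middle factor differs at $y$ and $-y$ for $y\ne0$. At fixed load in $(0,1)$, the relative error of $\mathrm{LM}^2$ therefore stays positive already for one neuron.

This factor is, however, bounded above and below. Changing the off-diagonal transition probabilities of an irreducible chain on $m$ states by factors in $[1/K,K]$ changes its stationary probabilities by factors in $[K^{-2m},K^{2m}]$ [10]. For every fixed $H$ of load below $1$, $\mathrm{LM}^2$ thus concentrates on the ground states. On the network (14), the discrete and the continuous machine have asymptotically disjoint distributions.

At fixed weights, $y=\epsilon\Delta E/2$, where $\Delta E$ is the change of the Boltzmann energy. Taylor's formula and $(\log\Phi)'''(-x)\sim2/x^3$ give

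$$
\log\frac{P_\epsilon(y)}{P_\epsilon(-y)}=-\Delta E-\frac{\epsilon^3\Delta E^3}{12}\,[1+o(1)].
$$

In the range simulated in [4], $\mathrm{LM}^2$ was the more accurate process at equal $\epsilon$. Theorem 1 shows that, in the worst case over networks, this order reverses as $\epsilon\to0$. Table I collects the comparison.

| Regime ($N$ fixed, $\epsilon\to0$) | $\mathrm{LM}^2$ | $\mathrm{OU}^2$ |
|---|---|---|
| Fixed $W,b$ | Error of order $\epsilon^3$ for one biased neuron | Error at most $e^{-[1/2-o(1)]/\epsilon}$ |
| Fixed $H$, load in $(0,\gamma_c)$ | Relative error need not vanish | Relative error vanishes exponentially |
| Fixed $H$, load in $(\gamma_c,1)$ | Concentrates on ground states | Some networks avoid the ground state |

*Table I. Stationary behavior of the two sign-dependent processes.*

## VI. Conclusions and Outlook

Below load $\sqrt2-1$, a fixed sign-dependent Ornstein–Uhlenbeck network samples its Boltzmann distribution with exponentially small relative error. The worst-case exponent and the critical load are both set by two neurons that flip together. Neither depends on the shape of the synaptic kernels in the class considered. Above the critical load, the same event can displace the ground state.

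The threshold is a worst-case statement, and particular networks may tolerate larger loads. The size of our counterexample grows as $\gamma$ approaches $\gamma_c$. Because of the factor $2^N$, the bound (4) is informative only when $N$ is at most of order $1/\epsilon$. We have not addressed the thermodynamic limit or the time needed to reach stationarity.

A refractory mechanism or a filtered self-interaction would change the one-neuron equilibrium used in Proposition 1(ii). It remains open whether such neurons also have a positive critical load.

## Appendix A: Estimates for the free Ornstein–Uhlenbeck process

Let

$$
dY=(\theta-Y)\,dt+\sqrt{2\epsilon}\,dB,\qquad|\theta-1|\le\gamma .
$$

We use Pitt's theorem [12]: increasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. For a deterministic initial value, it applies by approximation to events that $Y$ stays above a level on a compact interval.

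**Lemma 2.** *(a) Let $Y(0)\ge0$ be deterministic, $t\ge T/8$, $L\ge1$ and $\frac12\le\ell\le2$. Then*

$$
P\Big(\min_{[t,t+L]}Y\le\theta-\ell+\epsilon\Big)\le CL\epsilon^{-1}e^{-\ell^2/2\epsilon}.
$$

*The bound remains true conditionally on $Y$ being positive on a compact interval. It also holds, without conditioning, for the stationary process.*

*(b) If $Y(0)\ge\epsilon/2$, then $Y$ stays positive on $[0,3T]$ with probability at least $1/C$.*

*Proof.* For a standard Brownian motion $\beta$,

$$
Y(r)=\theta+(Y(0)-\theta)e^{-r}+\sqrt\epsilon\,e^{-r}\beta(e^{2r}-1).
$$

Cover $[t,t+L]$ by intervals $[r,r+\epsilon]$. On one of them, the event in (a) forces $\beta$ to reach $-(\ell-2\epsilon)e^r/\sqrt\epsilon$ before time $e^{2r+2\epsilon}$. By the reflection principle, this has probability at most

$$
\exp\big[-(\ell-2\epsilon)^2e^{-2\epsilon}/2\epsilon\big]\le Ce^{-\ell^2/2\epsilon}.
$$

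The stationary process $\theta+\sqrt\epsilon e^{-r}\beta(e^{2r})$ is treated in the same way. The conditional bound follows from Pitt's theorem.

For (b), the drift is at least $\frac14$ while $Y\le\frac14$. There $e^{-Y/4\epsilon}$ is a supermartingale, so $Y$ reaches $[\frac14,\infty)$ before $0$ with probability at least $1-e^{-1/8}$. From then on, hitting zero requires the noise term to reach $-\frac14$. By the covering argument, this happens within time $3T$ with probability tending to zero. ∎

The next lemma shows that a quiet block erases the initial value. Put $t_0=-7T/8$. Let $\mathcal S_1,\mathcal S_2,\mathcal S_3$ be the events that $Y$ is positive on $[t_0,-3T/4]$, $[-3T/4,-T/4]$ and $[-T/4,0]$, respectively. Let $\mathcal S$ be their intersection.

**Lemma 3.** *Let $Y(t_0)=r>0$. Let $\mathcal E$ be an event determined by $Y(0)$ and the noise after time $0$, which implies $\min_{[0,T]}Y\le\epsilon$. Write $\langle\mathcal E\rangle$ for the probability of $\mathcal S_3\cap\mathcal E$ under the stationary process. Then*

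$$
\big|P(\mathcal S\cap\mathcal E)-P(\mathcal S)\langle\mathcal E\rangle\big|\le\epsilon^{-C}\rho\,e^{-\theta^2/2\epsilon}P(\mathcal S)+(1+r)e^{-T/4}.
$$

*Proof.* Lemma 2(a) gives $P(\mathcal S)=P(\mathcal S_1)[1+\tilde O(\rho)]$ and $\langle\mathcal E\rangle=\tilde O(e^{-\theta^2/2\epsilon})$. Applying it again from time $-T/4$, by the Markov property, gives

$$
P(\mathcal S_1\cap\mathcal S_2^c\cap\mathcal S_3\cap\mathcal E)=P(\mathcal S_1)\,\tilde O\big(\rho\,e^{-\theta^2/2\epsilon}\big).
$$

We may therefore drop $\mathcal S_2$. Given $Y(-3T/4)=r'$, the Gaussian law of $Y(-T/4)$ is within total variation distance $C(1+|r'|)\epsilon^{-1/2}e^{-T/2}$ of the stationary law. Averaging over $r'$ gives

$$
\big|P(\mathcal S_1\cap\mathcal S_3\cap\mathcal E)-P(\mathcal S_1)\langle\mathcal E\rangle\big|\le(1+r)e^{-T/4}.
$$

Together these estimates prove the lemma. ∎

## Appendix B: Derivation of the burst estimates

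### 1. Stationary solutions

Equation (3) adds a bounded drift to independent Ornstein–Uhlenbeck processes, so weak solutions exist by Girsanov's theorem. Each potential is the sum of an Ornstein–Uhlenbeck process and a bounded, Lipschitz, adapted process. The time averages of the shifted path laws are therefore tight, and their limits are stationary.

The decomposition passes to the limit. By the occupation formula, the limiting paths spend zero time at zero. The time-integrated drift is continuous at such paths, so the limits solve (3).

In any stationary solution, variation of constants gives $|v_i|\le2+|\xi_i|$, with $\xi_i$ centered Gaussian of variance $\epsilon$. Thus the last term in Lemma 3 is negligible after averaging, also in products of two such terms. We write $\mathcal F_t$ for the past up to time $t$.

### 2. Proof of (i)

By Tanaka's formula,

$$
d|v_i|=(1+s_iX_i-|v_i|)\,dt+\sqrt{2\epsilon}\,s_i\,dB_i+dL_i ,
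$$

where $L_i$ is nondecreasing. From any time $t$ on, $|v_i|$ therefore dominates a free process with mean $1-\gamma$ started at zero. Lemma 2(a) and $N\le1/\epsilon$ give

$$
P(\text{some neuron touches in }[t+T,t+2T]\mid\mathcal F_t)=\tilde O(\rho). \tag{B1}
$$

Apply this to $\lceil\epsilon^{-2}\rceil$ alternate blocks. The probability that none is quiet is at most $(\epsilon^{-C}\rho)^{\epsilon^{-2}}$, which is negligible.

### 3. Proof of (iii)

Condition on $\mathcal F_{t_0}$, on the event that no neuron touches in $[-T,t_0]$ and the state there is $s$. This interval is longer than the support of every kernel. Let $Y_j$ be the free process with mean $1+y_j(s)$, started from $|v_j(t_0)|$ and driven by $s_jB_j$.

The $Y_j$ are conditionally independent, and $Y_j=s_jv_j$ until the first touch of any neuron. Hence $Q_s$ is the event that each $Y_j$ stays positive on $[t_0,0]$. Given $Q_s$ as well, the $Y_j$ remain independent, each conditioned on its own event $\mathcal S$.

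On the event in (iii), $s_jX_j\ge\underline y_j$ until $j$ touches. Subtracting the two differential equations gives

$$
s_jv_j\ge Y_j-[y_j(s)-\underline y_j]
$$

up to that time. A touch thus forces $Y_j$ to fall at least $1+\underline y_j$ below its mean during $[0,\epsilon^{-6}]$. Independence and Lemma 2(a) prove (iii).

The same comparison shows that, whatever the other neurons do, $j$ does not touch in $[0,3T]$ on the event

$$
\mathcal N_j=\Big\{\min_{[0,3T]}Y_j>y_j(s)+\gamma\Big\}.
$$

Its complement has conditional probability $\tilde O(\rho)$.

### 4. Proof of (iv)

For a neuron $i$, let $\mathcal E_i$ be the intersection of three events:

1. $Y_i$ is positive on $[0,T/2]$, and $Y_i(T/2)\in[\epsilon/2,\epsilon]$.
2. $-s_i\sqrt{2\epsilon}\int_{T/2}^{T/2+\epsilon}e^{-(T/2+\epsilon-r)}\,dB_i(r)\ge4\epsilon$.
3. The free process with mean $1-\gamma$, driven by $-s_iB_i$ and started from $\epsilon$ at time $T/2+\epsilon$, stays positive until time $3T$.

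The stationary free process lies in $[\epsilon/2,\epsilon]$ with probability at least $C^{-1}\sqrt\epsilon\,e^{-c(y_i(s))/\epsilon}$. Given this at time $T/2$, reversibility and Lemma 2(b) show that it was positive on $[-T/4,T/2]$ with probability at least $1/C$. The other two events depend on disjoint later noise increments, and each has probability at least $1/C$. Therefore

$$
\langle\mathcal E_i\rangle\ge C^{-1}\sqrt\epsilon\,e^{-c(y_i(s))/\epsilon}. \tag{B2}
$$

Suppose that $Q_s$, $\mathcal E_i$, $\mathcal E_j$ and all $\mathcal N_l$ with $l\ne i,j$ occur. No neuron touches before $T/2$, and $|v_i(T/2)|\le\epsilon$. Since the self-interaction and the input together have modulus at most $2$, the second event gives $-s_iv_i(T/2+\epsilon)\ge\epsilon$. By comparison, the third event keeps $-s_iv_i$ positive until $3T$. The same holds for $j$.

The next quiet block is thus $[T,2T]$, with state $(s^i)^j$. Independence, Lemma 3 and (B2) give (iv).

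### 5. Proof of (ii)

Put $y=y_i(s)$. Let $\hat v$ be an isolated sign-dependent neuron with constant input $x_i(s)$, started from $s_iY_i(0)$ and driven by $B_i$. A one-dimensional equation with constant noise and measurable drift of linear growth has a pathwise unique strong solution ([13], with localization). Hence, on $Q_s$, we have $\hat v=v_i$ until another neuron touches.

Let $\mathcal E$ be the event that $\hat v$ touches in $[0,T]$ and that its next quiet block is $[T,2T]$ or $[2T,3T]$, with sign $-s_i$. The number $K(y)=\langle\mathcal E\rangle$ depends only on $y$ and $\epsilon$. Since $\mathcal E\supset\mathcal E_i$, (B2) and Lemma 2(a) give

$$
\epsilon^C\le K(y)\,e^{c(y)/\epsilon}\le\epsilon^{-C}. \tag{B3}
$$

Both $Q_s\cap\mathcal E$ and the event defining $F_1(s,i)$ require $Y_i$ to reach zero in $[0,T]$. They coincide unless, in addition, some $\mathcal N_j$ with $j\ne i$ fails or $[2T,3T]$ is non-quiet. By independence in the first case and (B1) in the second, their symmetric difference has probability $q(s)\,\tilde O(\rho\,e^{-c(y)/\epsilon})$. Lemma 3 and (B3) now give

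$$
F_1(s,i)=q(s)\,K(y)\,[1+\tilde O(\rho)]. \tag{B4}
$$

To compare $K(y)$ with $K(-y)$, apply (B4) to a single neuron with $h=y$. Its stationary density, found in [4], is proportional to

$$
\exp\big[(|v|+yv-v^2/2)/\epsilon\big].
$$

On the half-line $\pm v>0$, this is a common constant times $e^{c(\pm y)/\epsilon}$ times the stationary density at $|v|$ of the free process with mean $1\pm y$. By Lemma 2(a), the two quiet probabilities of this neuron are therefore proportional to $e^{c(\pm y)/\epsilon}[1+\tilde O(\rho)]$. Its two fluxes are equal by (6). Consequently,

$$
K(y)\,e^{c(y)/\epsilon}=K(-y)\,e^{c(-y)/\epsilon}\,[1+\tilde O(\rho)].
$$

Set $\omega(y)=K(|y|)\,e^{c(|y|)/\epsilon}$. Then (B3) and (B4) give (ii), which completes the proof of Proposition 1. ∎
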